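# How many labelled windows are needed to detect event-driven dynamics?

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper characterises the number $N^*$ of labelled windows needed to learn an event detector whose risk is within $\epsilon$ of the Bayes risk. Windows are independent, the background is a Gaussian random walk of known variance, and an event window contains one uniformly placed event. Events follow an unknown mixture of volatility bursts, explosive episodes and drift patterns of any duration and size. The drift profiles lie in a known class with some positive smoothness. We determine $\log N^*$, up to constant factors in its value and in $\epsilon$, from the metric entropy $H$ of this class. The bound is attained by empirical risk minimisation over the head of a convolutional neural network (CNN) with fixed branches. In particular, $N^*$ is bounded in the window length $T$ at every accuracy if and only if $\delta^2H(\delta)\to0$. For Hölder profiles of order $s$ and small fixed $\epsilon$, it is bounded when $s>1/2$, whereas $\log N^*\asymp(\log T)^{1/(2s+1)}$ when $s\le1/2$. For balanced classes and arbitrary additive random events of duration at most $T/\omega$, we show that $N$ labels lower the minimax excess risk by at most $\log(N+1)/(4\sqrt{\pi\log\omega})+O(\log\log\omega/\sqrt{\log\omega})$. The leading constant is sharp.

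## 1. Introduction

A detector of abnormal price dynamics can be learned from windows labelled as containing or not containing an event. The analyst then does not have to decide whether to look for a change in slope, a burst of volatility or an explosive episode. Labelled events are scarce, however. It therefore matters how many are needed, and whether longer windows require more.

The classical theory of scan statistics treats detection without training data. Burnashev and Begmatov (1990) and Ingster and Suslina (2002) analyse the likelihood ratio for a known signal at one of many positions. Dümbgen and Spokoiny (2001) introduce thresholds that depend on scale, Arias-Castro et al. (2005) scan over approximating nets, and Chan and Walther (2013) compare the scan with the average likelihood ratio. Sharpnack and Arias-Castro (2016) show that an adaptive scan for small rectangles has the asymptotic power of a scan that knows their size. For unknown shapes, Cai and Yuan (2014) obtain detection rates for very short segments. Sharpnack (2018) learns a pattern from a finite dictionary using many series, and raises the extension to infinite classes. These results concern critical values, power and detection boundaries. They do not give the amount of labelled data needed to match the Bayes classifier for an unknown distribution of events.

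The supervised theory has relied on counting network parameters. Li et al. (2024) represent CUSUM classifiers by ReLU networks and obtain bounds that need a training sample of order at least $T\log^2T$. Xu and Fryzlewicz (2026) construct one CNN class that contains or approximates rules based on slope change, realised volatility and autoregressive explosiveness, and prove an oracle inequality relative to these three rules. That class contains all halfspaces of $\mathbb R^T$, so the inequality is informative only with more than $T$ labelled windows. Wang and Wu (2023) show that CNNs learn sparse regression functions from polylogarithmically many examples, which suggests that much smaller samples might suffice for detection. The questions left open are whether a learned detector can compete with every rule, and what the true dependence on $T$ is.

We answer both questions for one uniformly placed event in a Gaussian random walk. First, for any class of drift profiles with some positive smoothness, mixed with volatility bursts and explosive episodes, we give matching bounds on the logarithm of the required sample size. The upper bound is attained within the architecture of Xu and Fryzlewicz (2026), and the lower bound applies to all learning procedures. Second, we deduce a dichotomy. Either the sample size is bounded in $T$ at every accuracy, or at high accuracy it exceeds $\exp(c\sqrt{\log T})$ for infinitely many $T$. Slope changes, volatility bursts and explosive episodes fall on the bounded side. Third, for arbitrary short additive events and balanced classes, we find the largest reduction in minimax excess risk that $N$ labels can bring. Unlike the oracle inequality of Xu and Fryzlewicz, these results assume a model for the data. They concern sample size and make no claim about computation.

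Section 2 sets out the model and the classifiers, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Event windows

A window is a path $\boldsymbol X=(X_0,\dots,X_T)$ with $X_0=0$, $T\ge3$ and increments $Z_t=X_t-X_{t-1}$. Its label is $Y\in\{0,1\}$, with unknown probabilities $\pi_y=\mathbb P(Y=y)$. Given $Y=0$, the increments are independent $N(0,1)$ variables. We write $P_0$ and $E_0$ for this law and its expectation.

An *event type* is a pair $\theta=(\ell,Q)$, where $\ell\in\{1,\dots,T\}$ is the duration and $Q$ is a law on $\mathbb R^\ell$ with a density. Under $P_{\theta,\tau}$, the block $(Z_{\tau+1},\dots,Z_{\tau+\ell})$ has law $Q$, and the other increments are independent $N(0,1)$ variables, independent of the block. A rolling window passes over an event at every offset. We therefore take the position to be uniform and set

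$$P_\theta=\frac1{T-\ell+1}\sum_{\tau=0}^{T-\ell}P_{\theta,\tau}.$$

A *catalogue* $\Theta$ is a set of event types. Given $Y=1$, the window has law $P_\mu=\int P_\theta\,\mu(d\theta)$ for an unknown distribution $\mu$ on $\Theta$. We take $\mu$ to have finite support of unrestricted size, since every other mixture is a total variation limit of these.

Let $\operatorname{err}(h)=\mathbb P\{h(\boldsymbol X)\ne Y\}$, and let $\operatorname{err}^*$ be the Bayes risk. A learning procedure, which may be randomised and may know $\Theta$, turns $N$ independent copies of $(\boldsymbol X,Y)$ into a classifier $\widehat h$.

**Definition 1.** The *label complexity* $N^*(\epsilon,T)$ is the smallest $N$ for which some learning procedure satisfies $\mathbb E\operatorname{err}(\widehat h)\le\operatorname{err}^*+\epsilon$ for all $\pi_1$ and $\mu$.

### 2.2 A heterogeneous catalogue

Let $\Psi$ be a nonempty set of functions of norm one in $L^2[0,1]$, called *profiles*. Define $\Pi_\ell\psi\in\mathbb R^\ell$ by $(\Pi_\ell\psi)_t=\sqrt\ell\int_{(t-1)/\ell}^{t/\ell}\psi$. A *template* is a unit vector of the form $\Pi_\ell\psi/\|\Pi_\ell\psi\|$ with $\psi\in\Psi$. The catalogue $\Theta(\Psi)$ contains the following types for every duration $\ell\le T$.

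- *Drift events.* $Q=N(aw,I_\ell)$, where $w$ is a template and $a\ge0$.
- *Volatility events.* $Q=N(0,(1+v)I_\ell)$, where $v\ge0$.
- *Explosive events.* $Q$ is the law defined by $Z_t=\beta(Z_1+\dots+Z_{t-1})+\xi_t$, where $\beta\ge0$ and the $\xi_t$ are independent $N(0,1)$ variables. The price, measured from the start of the event, is then an autoregression with coefficient $1+\beta$.

The profiles $\pm1$ and $\pm\operatorname{sign}(\cdot-x_0)$, $x_0\in[0,1]$, give temporary slope changes, peaks and valleys. We call this set the *slope class*. Larger classes describe price responses whose form is not known in advance.

### 2.3 CNN classifiers with a trained head

We use the architecture of Xu and Fryzlewicz (2026, Definition 1). It has parallel branches made of blocks. Each block applies an unpadded convolution, the ReLU $\sigma(x)=x_+$, and optional local maximum or average pooling with a chosen window and stride. A pointwise linear layer and global pooling then give the features of the branch.

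We need at most two blocks per branch, global sum pooling and an affine head. As in the simulation of that paper, the branches are fixed before the labels are seen and only the head is fitted. Our classifiers have the form

$$h(\boldsymbol X)=\mathbb I\Big\{\alpha_0+\alpha_UU(\boldsymbol X)+\sum_{d\in\mathcal D}\alpha_d\widetilde L_d(\boldsymbol X)>0\Big\},\qquad \#\{d\in\mathcal D:\alpha_d\ne0\}\le K. \tag{2.1}$$

Here $\mathcal D$ is finite, each $\widetilde L_d$ is the feature of one branch, and $U\ge0$ is the sum of the features of further branches that share one head weight.

## 3. Risk bounds and label complexity

### 3.1 Matching bounds for the heterogeneous catalogue

Let $A_m\psi$ be the step function obtained by averaging $\psi$ over $m$ equal cells of $[0,1]$. The following condition asks for some positive smoothness, however little.

**Assumption 1.** There are $R\ge1$ and $\gamma>0$ such that $\|\psi-A_m\psi\|\le Rm^{-\gamma}$ for all $\psi\in\Psi$ and $m\ge1$.

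Let $H(\delta)$ be the logarithm of the largest number of profiles in $\Psi$ whose pairwise $L^2$ distances exceed $\delta$. Call $q>0$ *admissible* for $(\epsilon,T)$ if

$$H\Big(\max\Big\{\frac{\epsilon}{\sqrt q},\sqrt{\frac q{\log T}}\Big\}\Big)\ge q. \tag{3.1}$$

Let $\kappa(\epsilon,T)$ be the supremum of the admissible values, or zero if there are none, and put

$$k(\epsilon,T)=\kappa(\epsilon,T)+\log(1/\epsilon).$$

Since $H(2)=0$, we have $\kappa(\epsilon,T)\le4\log T$. Both $\kappa$ and $k$ are nonincreasing in $\epsilon$.

**Theorem 1 (Bayes risk bound for a CNN class).** *Suppose Assumption 1 holds. There is $C=C(R,\gamma)$ with the following property. For all $T\ge3$ and $\epsilon\le1/C$, there is a CNN class $\mathcal H$ of the form (2.1), depending only on $(\Psi,T,\epsilon)$, such that*

$$\operatorname{VCdim}(\mathcal H)\le e^{Ck(\epsilon,T)},\qquad \inf_{h\in\mathcal H}\operatorname{err}(h)\le\operatorname{err}^*+C\epsilon$$

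*for every $\pi_1$ and every $\mu$ on $\Theta(\Psi)$. Consequently, a minimiser of the training error over $\mathcal H$ satisfies*

$$\mathbb E\operatorname{err}(\widehat h_{\rm ERM})\le\operatorname{err}^*+C\epsilon+C\sqrt{e^{Ck(\epsilon,T)}/N}.$$

The construction separates two tasks. Events that are very short or very strong are handled by the fixed feature $U$, which is a multiscale scan. For the other events, the head learns a sparse approximation to the likelihood ratio. No other method needs substantially fewer labels.

**Theorem 2 (Characterisation of the label complexity).** *Suppose Assumption 1 holds and the catalogue is $\Theta(\Psi)$. There is $C=C(R,\gamma)$ such that, for all $T\ge3$ and $\epsilon\le1/C$,*

$$C^{-1}k(C\epsilon,T)\le\log N^*(\epsilon,T)\le C\,k(\epsilon/C,T).$$

Condition (3.1) can be read as follows. A family of $e^q$ profiles at mutual distance $\delta$ can be told apart at amplitude $a\approx\sqrt q/\delta$. Events of this amplitude are borderline detectable when $\log(T/\ell)\approx a^2/2$, which is possible only if $q/\delta^2\lesssim\log T$. Not knowing which profiles occur then raises the detection threshold by about $q/a\approx\delta\sqrt q$. If this exceeds $\epsilon$, the profiles have to be learned, and that takes a number of labels exponential in $q$.

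### 3.2 Dependence on the window length

**Corollary 1 (Dichotomy).** *Under Assumption 1, the catalogue $\Theta(\Psi)$ satisfies $\sup_TN^*(\epsilon,T)<\infty$ for every $\epsilon>0$ if and only if*

$$\delta^2H(\delta)\to0\quad\text{as }\delta\to0. \tag{3.2}$$

*If (3.2) fails, there is $c>0$ such that, for every sufficiently small $\epsilon$, $N^*(\epsilon,T)\ge\exp(c\sqrt{\log T})$ for infinitely many $T$.*

Condition (3.2) is Sudakov's necessary condition for the continuity of a Gaussian process (Ledoux and Talagrand, 1991, Chapter 3). Here it is also sufficient. If polylogarithmically many labels suffice at every accuracy, then a bounded number already does.

**Corollary 2 (Parametric and smooth profiles).** *Suppose Assumption 1 holds and the catalogue is $\Theta(\Psi)$. The following bounds hold for all $T\ge3$ and sufficiently small $\epsilon$, with constants depending on $\Psi$.*

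*(a) If $H(\delta)=O\{\log(1/\delta)\}$ as $\delta\to0$, then $N^*(\epsilon,T)\le\epsilon^{-C}$.*

*(b) If $H(\delta)\asymp\delta^{-1/s}$ as $\delta\to0$, then*

$$\log N^*(\epsilon,T)\asymp\log\frac1\epsilon+\begin{cases}\min\{\epsilon^{-2/(2s-1)},\,(\log T)^{1/(2s+1)}\},&s>1/2,\\ (\log T)^{1/(2s+1)},&s\le1/2.\end{cases}$$

Part (a) covers the slope class. One CNN class therefore learns a nearly Bayes classifier for every mixture of slope changes, volatility bursts and explosive episodes, from a sample whose size does not depend on $T$. Part (b) covers the profiles of unit norm in a Hölder ball of order $s$ and radius greater than one (Kolmogorov and Tikhomirov, 1959). For $s\le1/2$ and small fixed $\epsilon$, the label complexity grows faster than every power of $\log T$ and more slowly than every power of $T$.

**Remark 1.** The uniform position cannot be dropped. If the law of the position is arbitrary and unknown, then for each $b<1$ and large $T$, at least $T^b/8$ labels are needed to reach excess risk $1/4$, even for single jumps of known size. See Section S.2.6.

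### 3.3 The value of labels for arbitrary additive events

We now remove all smoothness conditions. A type is *additive* if $Q$ is the law of $\xi+V$, where $\xi\sim N(0,I_\ell)$ and $V$ is any independent random vector. This covers drift and volatility events, clusters of jumps, stochastic trends and bubble components added to the price. In this subsection $\pi_0=\pi_1=1/2$ is known. For $x\ge1$ and $\omega\ge16$, write

$$\varrho(x,\omega)=\frac{\log x}{4\sqrt{\pi\log\omega}}+C\,\frac{\log\log\omega}{\sqrt{\log\omega}},$$

where $C$ is an absolute constant that may differ between statements.

**Theorem 3 (A CNN without training).** *For any $M$ additive types of duration at most $T/\omega$, there is a fixed CNN classifier $h$ with $M$ branches such that $\operatorname{err}(h)\le\operatorname{err}^*+\varrho(M,\omega)$ for every mixture $\mu$ of these types.*

For a catalogue $\Theta$, let $\Delta_N=\inf_{\widehat h}\sup_\mu\{\mathbb E\operatorname{err}(\widehat h)-\operatorname{err}^*\}$ be the minimax excess risk with $N$ labelled windows. The difference $\Delta_0-\Delta_N$ measures what the labels are worth.

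**Theorem 4 (Value of a labelled sample).** *(a) For every catalogue of additive types of duration at most $T/\omega$, finite or infinite, and every $N$,*

$$\Delta_0-\Delta_N\le\varrho(N+1,\omega).$$

*(b) Let $T\to\infty$ with $\log\log T\ll\log N\ll\sqrt{\log T}$. There are catalogues of additive types of duration $\lceil\log T\rceil$ for which*

$$\Delta_0-\Delta_N=\{1+o(1)\}\frac{\log N}{4\sqrt{\pi\log T}}.$$

Consider additive events of duration at most $T^{1-c}$, with $c>0$ fixed. If $\exp\{o(\sqrt{\log T})\}$ labels suffice to approach the Bayes risk uniformly over mixtures, then Theorem 4 shows that no labels are needed. This is a minimax statement, and labels may be worth more for a particular mixture.

## 4. Conclusion

For uniformly placed events in a Gaussian random walk, the label complexity of the heterogeneous catalogue is governed by the entropy of its profiles through (3.1). A CNN with fixed branches and a trained head attains it on the logarithmic scale. For slope changes, volatility bursts and explosive episodes, the required sample size stays bounded as the window grows. For sufficiently rough profiles, every method needs more than polylogarithmically many labels.

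Three questions remain. The first is whether gradient training of all the filters attains these sample sizes. The second is how the answer changes when the background law is unknown or heavy tailed. The third is the treatment of dependent training windows and of events that are only partly visible.

---

# Supplementary material

Section S.1 collects auxiliary results and Section S.2 proves the results of Section 3. The letter $C$ denotes constants that may change from line to line. They depend at most on $(R,\gamma)$, except in the proofs of the corollaries, where they may depend on $\Psi$. We take $\epsilon$ to be sufficiently small.

We write $\Phi$ for the standard normal distribution function. For a type $\theta=(\ell,Q)$, let $f_\theta$ be the density of $Q$ relative to $N(0,I_\ell)$. The likelihood ratio of $P_\theta$ to $P_0$ is

$$L_\theta=\frac1{T-\ell+1}\sum_{\tau=0}^{T-\ell}f_\theta(Z_{\tau+1},\dots,Z_{\tau+\ell}),$$

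and $L_\mu=\int L_\theta\,d\mu$. The Bayes risk for balanced classes is $B(\mu)=\frac12E_0(L_\mu\wedge1)$, which is concave in $\mu$. We write $B(\theta)$ for a point mass. For $w\in\mathbb R^\ell$, the vector $w_\tau\in\mathbb R^T$ has $w$ in coordinates $\tau+1,\dots,\tau+\ell$ and zeros elsewhere. Positions are always such that the event fits in the window.

## S.1 Auxiliary results

We use four known results.

**(F1)** ReLU networks with one hidden layer are dense in $L^1(\nu)$ for every finite measure $\nu$ on $\mathbb R^\ell$. This is Theorem 1 of Hornik (1991), applied to the activation $\sigma(x)-\sigma(x-1)$. Hence every Borel set can be approximated in $\nu$-measure by sets $\{g>0\}$, with $g$ such a network.

**(F2)** If $p$ is a nonzero polynomial of degree at most two in a Gaussian vector, then $\mathbb P(|p|\le y)\le Cy^{1/2}(\mathbb Ep^2)^{-1/4}$ with $C$ absolute (Carbery and Wright, 2001, Theorem 8).

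**(F3)** If $F$ is a log-convex function of a standard Gaussian vector and $\mathbb EF=1$, then for $x>1$,

$$\mathbb P(F\ge x)\le\Phi(-\sqrt{2\log x})\le\frac1{x\sqrt{4\pi\log x}}.$$

This is Theorem 1.4 of Gozlan et al. (2017), who credit it also to van Handel. For log-convex functions it sharpens the results of Eldan and Lee (2018) and Lehec (2016) on Talagrand's convolution conjecture.

**(F4)** Empirical risk minimisation over a class of VC dimension $d$ has expected error at most $C\sqrt{d/N}$ above the infimum over the class (Boucheron et al., 2005, Section 3).

For $Q=N(aw,I_\ell)$ with $\|w\|=1$ and $a\ge0$, we have $\log f_\theta(z)=a\langle w,z\rangle-a^2/2\le\langle w,z\rangle_+^2/2$. Therefore

$$Q(f_\theta\le t)\ge\Phi(\sqrt{2\log t}-a),\qquad t\ge1. \tag{S.1}$$

The first lemma is the classical truncated second moment argument.

**Lemma S.1.** *Let $W_1,\dots,W_n\ge0$ be identically distributed with mean one and average $\overline W$. Suppose that, for each $i$, there are at most $m$ indices $i'$ (including $i$) for which $W_i$ and $W_{i'}$ are dependent. Then $\mathbb E\{\mathbb E(W_1\wedge t)-\overline W\}_+\le\sqrt{mt/n}$ for every $t>0$. In particular, if $\theta$ has duration $\ell\le T/2$, then*

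$$E_0\{Q(f_\theta\le t)-L_\theta\}_+\le2\sqrt{t\ell/T},\qquad 2B(\theta)\ge Q(f_\theta\le t)-2\sqrt{t\ell/T}.$$

*Proof.* The average of the $W_i\wedge t$ is at most $\overline W$. Its variance is at most $(m/n)\mathbb E(W_1\wedge t)^2\le mt/n$, which gives the first claim. For $L_\theta$, take $m=2\ell-1$ and $n=T-\ell+1\ge T/2$, and note that $E_0(f_\theta\wedge t)\ge Q(f_\theta\le t)$. Finally, $L_\theta\wedge1\ge c-(c-L_\theta)_+$ for $c\le1$. ∎

**Lemma S.2.** *Under Assumption 1 there is $C\ge2$ such that the following hold for $\delta\in(0,1]$ and $\eta=\eta(\delta)=(\delta/C)^C$.*

*(a) $H(\delta)\le(C/\delta)^C$.*

*(b) If $w$ is a template of length $\ell$ and $|\tau-\tau'|\le\eta\ell$, then $\|w_\tau-w_{\tau'}\|\le8\delta$.*

*(c) For each $\ell'$ there is a set $\mathcal W(\ell',\delta)$ of at most $e^{H(\delta)}(C/\delta)^C$ unit vectors in $\mathbb R^{\ell'}$ with the following property. For every template $w$ whose length satisfies $(1-\eta)\ell\le\ell'\le\ell$, some $w'\in\mathcal W(\ell',\delta)$ has $\|w_\tau-w'_{\tau'}\|\le8\delta$ whenever $|\tau-\tau'|\le\eta\ell$.*

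*Proof.* Put $m=\lceil(3R/\delta)^{1/\gamma}\rceil$, so that $\|\psi-A_m\psi\|\le\delta/3$. The map $A_m$ sends a $\delta$-separated subset of $\Psi$ to a $\delta/3$-separated subset of an $m$-dimensional unit ball. Thus $H(\delta)\le m\log(1+6/\delta)$, which proves (a).

Extend $\psi$ by zero and write $\psi_{\tau,\ell}(x)=\ell^{-1/2}\psi\{(x-\tau)/\ell\}$. We claim that

$$\|\psi_{\tau,\ell}-\psi_{\tau',\ell'}\|_{L^2(\mathbb R)}\le\delta\quad\text{if }|\tau-\tau'|\le\eta\ell\text{ and }(1-\eta)\ell\le\ell'\le\ell. \tag{S.2}$$

By a change of variables, we may take $\tau=0$ and $\ell=1$. Write $A_m\psi=\sum_ic_i\chi_i$, where the $\chi_i$ are normalised cell indicators, so that $\sum_i|c_i|\le\sqrt m$. The corresponding normalised indicator $\chi_i'$ of the moved cell has endpoints within $2\eta$ of those of $\chi_i$, and height at least $\sqrt m$. Hence $\langle\chi_i,\chi_i'\rangle\ge1-4m\eta$, and $A_m\psi$ moves by at most $m\sqrt{8\eta}$. This is at most $\delta/3$ for large $C$, which proves (S.2).

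The map $g\mapsto(\int_{t-1}^tg)_{t\le T}$ is a contraction from $L^2(\mathbb R)$ to $\mathbb R^T$, and it sends $\psi_{\tau,\ell}$ to $(\Pi_\ell\psi)_\tau$. For $\ell\ge\ell_0=(2R)^{1/\gamma}$ we have $\|\Pi_\ell\psi\|=\|A_\ell\psi\|\ge1/2$. Let $\mathcal W(\ell',\delta)$ contain the normalised vectors $\Pi_{\ell'}\psi'$, with $\psi'$ in a maximal $\delta$-separated subset of $\Psi$. If such a vector vanishes, use any unit vector. For $\ell\ge\ell_0$, parts (b) and (c) follow from (S.2) and

$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.$$

For $\ell<\ell_0$ and large $C$ we have $\eta\ell<1$, so $\ell'=\ell$ and $\tau'=\tau$. It then suffices to add a $\delta$-net of the unit sphere to $\mathcal W(\ell',\delta)$ whenever $\ell'<\ell_0$. ∎

**Scales and grids.** A type has *scale* $j$ if $Te^{-j-1}<\ell\le Te^{-j}$, so $j$ is an integer in $[0,\log T]$. For $\eta\le1/2$, the *$(j,\eta)$-grid* consists of the multiples of $\lceil\eta Te^{-j-1}\rceil$. Rounding $\ell$ or $\tau$ down to this grid changes it by less than $\eta\ell$ and keeps the event in the window. There are at most $3/\eta$ rounded durations and $4e^j/\eta$ rounded positions.

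Suppose $\theta$ and $\theta'$ have durations $\ell\ge\ell'$. Their uniform positions can be coupled as $\tau=\lfloor\upsilon(T-\ell+1)\rfloor$ and $\tau'=\lfloor\upsilon(T-\ell'+1)\rfloor$, with $\upsilon$ uniform on $[0,1)$. Then $|\tau-\tau'|\le\ell-\ell'$. By joint convexity, a bound on the total variation distance or $\chi^2$ divergence between $P_{\theta,\tau}$ and $P_{\theta',\tau'}$ that holds for all such pairs also holds between $P_\theta$ and $P_{\theta'}$. We call this the *position coupling*.

Define the *size* of a volatility type as $v\sqrt\ell$, and that of an explosive type as $(1+\beta)^{\ell-1}$. Put $\Lambda_j=(j+2)/\epsilon$. Such a type of scale $j$ is *moderate* if its size is at most $\Lambda_j^8$, and *loud* otherwise.

**Lemma S.3.** *The following hold for volatility and explosive types.*

*(a) Let $\eta=\Lambda_j^{-40}$. There is a set $\Theta_j$ of at most $\Lambda_j^C$ such types with the following property. For each moderate $\theta$ of scale $j$, some $\theta'\in\Theta_j$ has the duration of $\theta$ rounded down to the $(j,\eta)$-grid, and $\operatorname{TV}(P_{\theta,\tau},P_{\theta',\tau'})\le\epsilon$ whenever $|\tau-\tau'|\le\eta\ell$.*

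*(b) For $u\ge1$ and $y>0$, $Q(|\log f_\theta-u|\le y)\le Cy^{1/2}u^{-1/4}$.*

*(c) Let $m=\lceil Te^{-j-1}/2\rceil$ and $b=\lfloor Te^{-j}\rfloor$. Raise an alarm if*

$$\max_i\frac{\sqrt{\pi/2}}m\sum_{t=im+1}^{(i+1)m}|Z_t|>1+\frac{\Lambda_j}{\sqrt m}\qquad\text{or}\qquad\max_t|X_{t+b}-X_t|>\Lambda_j\sqrt b.$$

*The alarm has probability at most $\epsilon/(j+1)^2$ under $P_0$, and at least $1-\epsilon$ under every loud type of scale $j$.*

*Proof.* Write $\Lambda=\Lambda_j$. For an explosive event, $Z=GZ+\xi$, where $G_{ts}=\beta\,\mathbb I\{\tau<s<t\le\tau+\ell\}$. Solving gives $Z=(I+D)\xi$, with $D_{ts}=\beta(1+\beta)^{t-s-1}$ on the same entries. The row and column sums of $D$ are at most $(1+\beta)^{\ell-1}-1$, so $\|I+D\|_{\rm op}$ is at most the size.

(a) The two event intervals differ in at most $3\eta\ell$ coordinates. Put $x=Te^{-j}\in[\ell,3\ell]$.

For a volatility type, round $v$ down to a multiple of $\eta/\sqrt x$. For variances $s,s'\ge1$, the Kullback–Leibler divergence between $N(0,s)$ and $N(0,s')$ is at most $(s-s')^2/2$. The divergence between the two window laws is thus at most $(\eta^2+3\eta\Lambda^{16})/2$.

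For an explosive type, we may take $\beta=0$ if $\ell=1$. Otherwise Bernoulli's inequality gives $\beta\le2\Lambda^8/\ell$. Round $\beta$ down to a multiple of $\eta/x$. The two index sets that define $G$ and $G'$ differ in at most $3\eta\ell^2$ entries. By the chain rule, the divergence is

$$\tfrac12\mathbb E\|(G-G')Z\|^2\le\tfrac12\Lambda^{16}\|G-G'\|_F^2\le\tfrac12\Lambda^{16}(\eta^2+12\eta\Lambda^{16}).$$

Both divergences are at most $\epsilon^2$, and rounding produces at most $\Lambda^C$ types. Pinsker's inequality proves (a).

(b) Under $Q$, $\log f_\theta$ is a quadratic polynomial in $\xi$. Denote its mean by $\bar m$. For a volatility type, $\bar m=\ell\{v-\log(1+v)\}/2\le\ell v^2/4$ and the variance is $\ell v^2/2$.

For an explosive type, $\log f_\theta=(\|Z\|^2-\|\xi\|^2)/2=\xi^\top(D+D^\top+D^\top D)\xi/2$. Hence $\bar m=\|D\|_F^2/2$. Since $D$ has nonnegative entries, the variance is at least $\|D+D^\top\|_F^2/2=\|D\|_F^2$.

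In both cases the variance is at least $2\bar m$, so

$$\mathbb E(\log f_\theta-u)^2\ge(\bar m-u)^2+2\bar m\ge2u-1\ge u.$$

Now apply (F2).

(c) Put $y=\Lambda/\sqrt m$. Under $P_0$, each block statistic has mean one. By Gaussian concentration, it deviates from one by more than $y$ with probability at most $2e^{-\Lambda^2/\pi}$. There are at most $6e^j$ blocks. The second alarm implies $\max_{s\le2b}|X_{ib+s}-X_{ib}|>\Lambda\sqrt b/2$ for one of at most $2e^j$ values of $i$. By the maximal inequality, each of these events has probability at most $2e^{-\Lambda^2/16}$. These bounds give the claim under $P_0$.

A loud volatility event covers a whole block, because $\ell\ge2m-1$. It multiplies the statistic of that block by $\sqrt{1+v}$. Since $\ell\le6m$, we have $v>\Lambda^8/\sqrt{6m}$.

- If $y\le1/2$, then $v>16y$, so $\sqrt{1+v}>(1+y)/(1-y)$. A miss has probability at most $2e^{-\Lambda^2/\pi}\le\epsilon$.
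- If $y>1/2$, then $m<4\Lambda^2$ and $v>\Lambda^7/5$. A miss requires the first standardised increment of the block to be at most $m(1+y)/\sqrt v\le14\Lambda^{-3/2}$ in absolute value. This has probability at most $\epsilon$.

A loud explosive event lies in some interval $(t,t+b]$, and $b\le3\ell$. The variable $X_{t+b}-X_t$ is centred Gaussian. By the inequality of arithmetic and geometric means, its variance is at least $\sum_{i<\ell}(1+\beta)^{2i}\ge\ell(1+\beta)^{\ell-1}>\ell\Lambda^8$. A miss has probability at most $2\Lambda^{-3}\le\epsilon$. ∎

The last two lemmas are used for lower bounds. The first is a form of the usual argument that a learner has no information about unseen cases.

**Lemma S.4.** *Let $\nu_K$ be the empirical distribution of $K$ independent types drawn from $\nu$. Let the classes be balanced and take $\mu=\nu_K$. Any procedure using $N$ labelled windows has expected error at least $B(\nu)-N/K$, where the expectation includes the draw of $\nu_K$.*

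*Proof.* Give each training window and the test window an independent uniform index in $\{1,\dots,K\}$, which selects its type if its label is one. With probability at least $1-N/K$, the test index differs from all training indices. Given such indices, the test pair is independent of the training sample, and its event type has law $\nu$. The conditional error is therefore at least $B(\nu)$. ∎

**Lemma S.5.** *Let $\ell\le T/2$, and let $w^1,\dots,w^M\in\mathbb R^\ell$ be unit vectors at pairwise distance at least $d$. Let $\nu$ be uniform on the types $N(aw^i,I_\ell)$, where $a\ge0$ and $a^2d^2\ge16\log M$. If $tM\ge2$, then*

$$2B(\nu)\ge\Phi\big(\sqrt{2\log(tM/2)}-a\big)-1/M-2\sqrt{t\ell/T}.$$

*Proof.* Let $f_i$ be the local likelihood ratios and $\bar f$ their average. Under the $i$th type, $\mathbb E(f_{i'}/f_i)^{1/2}\le e^{-a^2d^2/8}\le M^{-2}$ for $i'\ne i$. By subadditivity of the square root and Markov's inequality, $\sum_{i'\ne i}f_{i'}\le f_i$ with probability at least $1-1/M$. On that event $\bar f\le2f_i/M$. By (S.1), the event $\bar f\le t$ thus has probability at least $\Phi(\sqrt{2\log(tM/2)}-a)-1/M$ under each type. Apply Lemma S.1 to the single type whose local likelihood ratio is $\bar f$. ∎

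## S.2 Proofs of the main results

### S.2.1 Proof of Theorem 1 (CNN upper bound)

Write $k=k(\epsilon,T)$, $J=(k/\epsilon)^2$ and $J_0=\min(J,\log T)$. Since $k>\kappa(\epsilon,T)$, no $q\ge k$ is admissible.

Steps 1–3 define finitely many alarms, each raised when a local score exceeds a threshold. Let $U$ be the sum of the positive parts of all the differences between score and threshold. We will have $P_0(U>0)\le C\epsilon$. Call a type *settled* if there is $c_\theta\in[0,1]$ such that

$$P_\theta(U=0)\le c_\theta+C\epsilon,\qquad E_0(c_\theta-L_\theta)_+\le C\epsilon. \tag{S.3}$$

Adding alarms preserves (S.3).

*Step 1: drift types of scale $j\ge J$ are settled.* Put $\delta_j=(\epsilon/\sqrt j)^{1/2}$. The value $q=\epsilon\sqrt j\ge k$ is not admissible. Since $j\le\log T$, the maximum in (3.1) equals $\delta_j$. Therefore

$$H(\delta_j)<\epsilon\sqrt j,\qquad \log(j/\epsilon)=2\log(\epsilon\sqrt j)+3\log(1/\epsilon)\le5\epsilon\sqrt j.$$

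Use the scores $\langle w'_{\tau'},Z\rangle$, where $\ell'$ and $\tau'$ are rounded to the $(j,\eta(\delta_j))$-grid and $w'\in\mathcal W(\ell',\delta_j)$. By the last display there are at most $\exp(j+C\epsilon\sqrt j)$ of them. Take the threshold $\lambda_j=\sqrt{2j}+C_1\epsilon$. For large $C_1$, the false alarm probability is at most $e^{-15\epsilon\sqrt j}\le\epsilon/j^2$.

By Lemma S.2(c), each placed template of scale $j$ has inner product at least $1-\zeta$ with one of these filters, where $\zeta=32\epsilon/\sqrt j\le1/2$. Also $\Phi\{(1-\zeta)x\}\le\Phi(x)+\zeta$ for all real $x$. For any amplitude $a$, it follows that

$$P_\theta(U=0)\le\Phi\{(1-\zeta)(\lambda_j-a)+\zeta\lambda_j\}\le\Phi(\sqrt{2j}-a)+C\epsilon.$$

Set $t=\epsilon^2e^j$ and $c_\theta=Q(f_\theta\le t)$. Since $\log(1/\epsilon)\le\epsilon\sqrt j$, we have $\sqrt{2\log t}\ge\sqrt{2j}-3\epsilon$. Inequality (S.1) now gives the first part of (S.3), and Lemma S.1 gives the second.

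*Step 2: strong drift types of scale $j<J$ are settled.* Use the same construction with $\delta=1/8$ at all these scales. There are at most $Ce^{J_0}$ scores in total, and each placed template has inner product at least $1/2$ with some filter. For large $C$, the threshold $\lambda=C\{J_0+\log(1/\epsilon)\}^{1/2}$ gives false alarm probability at most $\epsilon$. An event with $a>\bar a:=4\lambda$ is missed with probability at most $\Phi(-\lambda)\le\epsilon$. Thus (S.3) holds with $c_\theta=0$.

*Step 3: volatility and explosive types.* Include the alarms of Lemma S.3(c) at every scale. They settle all loud types with $c_\theta=0$.

At each scale $j\ge\epsilon^{-5}$, consider every $\theta'\in\Theta_j$ at every position of the $(j,\Lambda_j^{-40})$-grid. There are at most $e^j\Lambda_j^C$ such pairs. Raise an alarm if the corresponding block of increments satisfies $\log f_{\theta'}>j+C_2\log\Lambda_j$. For large $C_2$, Markov's inequality bounds the false alarm probability by $\Lambda_j^{-2}$.

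By (F1), each of these alarm regions can be replaced by a set $\{g>0\}$, where $g$ is a network with one hidden layer. The change can be made arbitrarily small under both the standard Gaussian law and the law $Q'$ of $\theta'$. We make it small enough that the false alarm probability stays below $2\Lambda_j^{-2}$ and each miss probability under $Q'$ rises by at most $\epsilon$.

Let $\theta$ be moderate of scale $j\ge\epsilon^{-5}$, take $\theta'$ from Lemma S.3(a), and set $c_\theta=Q'(f_{\theta'}\le\epsilon^2e^j)$. By Lemma S.3(a) and (b),

$$P_\theta(U=0)\le Q'(\log f_{\theta'}\le j+C_2\log\Lambda_j)+2\epsilon\le c_\theta+C(\log\Lambda_j)^{1/2}j^{-1/4}+2\epsilon.$$

The middle term is at most $Cj^{-1/5}\le C\epsilon$. The position coupling gives $E_0|L_\theta-L_{\theta'}|\le2\epsilon$. Lemma S.1 applied to $\theta'$ then gives the second part of (S.3).

Summing the false alarm probabilities in Steps 1–3 yields $P_0(U>0)\le C\epsilon$.

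*Step 4: mixtures of the remaining types have sparse approximations.* The remaining volatility and explosive types are moderate and have scale $j<\epsilon^{-5}$. Each is within total variation distance $\epsilon$ of one of the at most $\epsilon^{-C}$ types in $\bigcup_{j<\epsilon^{-5}}\Theta_j$.

The remaining drift types have $j\le J_0$ and $a\le\bar a$. For $\delta\le1$, let $\mathcal N(\delta)$ consist of the types $N(a'w',I_{\ell'})$, where $\ell'$ is a duration rounded to the $(j,\eta(\delta))$-grid for some $j\le J_0$, $w'\in\mathcal W(\ell',\delta)$, and $a'\in[0,\bar a]$ is a multiple of $\epsilon$. Since $J$, $\bar a$ and $1/\epsilon$ are at most $e^{Ck}$,

$$\log|\mathcal N(\delta)|\le H(\delta)+C\log(1/\delta)+Ck.$$

By Lemma S.2(c), each remaining drift type $\theta$ has a $\theta'\in\mathcal N(\delta)$ whose mean vector is within $r=8\bar a\delta+\epsilon$ of its own under the position coupling. Hence

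$$\operatorname{TV}(P_\theta,P_{\theta'})\le r,\qquad E_0(L_\theta^2/L_{\theta'})\le e^{r^2}. \tag{S.4}$$

We use (S.4) at two resolutions. First let $\delta_*=\max\{\epsilon/\sqrt k,\sqrt{k/\log T}\}$ and $\delta=\min(1,\delta_*)$. Since $k$ is not admissible, $H(\delta)\le k+C$. Also $J_0\delta_*^2\le k$, so $r^2\le Ck$. If $\bar L$ is the average of $L_{\theta'}$ over $\mathcal N(\delta)$, then

$$E_0(L_\theta^2/\bar L)\le|\mathcal N(\delta)|e^{r^2}\le e^{Ck}.$$

We now use random approximation of a mixture, as in Han and Verdú (1993), with a reference density formed from a net, as in Yang and Barron (1999). Let $\nu$ be a distribution on the remaining drift types, and draw $\theta_1,\dots,\theta_n$ independently from it. By the Cauchy–Schwarz inequality and $E_0\bar L=1$,

$$\mathbb E\,E_0\Big|\frac1n\sum_iL_{\theta_i}-L_\nu\Big|\le\Big\{\frac1n\int E_0(L_\theta^2/\bar L)\,d\nu\Big\}^{1/2}\le(e^{Ck}/n)^{1/2}.$$

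For $n=\lceil e^{Ck}/\epsilon^2\rceil$, some realisation has error at most $\epsilon$.

Second, replace each $\theta_i$ by its approximant in $\mathcal N(\epsilon/\bar a)$. By (S.4), this costs a further $C\epsilon$. Let

$$\mathcal D=\mathcal N(\epsilon/\bar a)\cup\bigcup_{j<\epsilon^{-5}}\Theta_j.$$

Lemma S.2(a) gives $\log|\mathcal D|\le e^{Ck}$. For $d\in\mathcal D$, use (F1) to choose a network $g_d$ with $E_0|g_d-f_d|\le\epsilon$. Let $\widetilde L_d$ be the average of $g_d$ over all positions, so that $E_0|\widetilde L_d-L_d|\le\epsilon$.

We have found $K\le e^{Ck}$ with the following property. For every distribution $\nu$ on the remaining types, some linear combination $\widetilde L$ of at most $K$ features $\widetilde L_d$ satisfies

$$E_0|\widetilde L-L_\nu|\le C\epsilon. \tag{S.5}$$

*Step 5: the network and its VC dimension.* A linear function of $\ell$ consecutive increments is a filter of kernel size $\ell+1$ on the prices. Each $\widetilde L_d$ is therefore one convolutional block followed by a pointwise linear layer and sum pooling.

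Each family of alarms needs at most two blocks. The first computes the hidden units of the score. Pooling with window one and a suitable stride selects the grid positions. For the first alarm of Lemma S.3(c), we instead use $|z|=\sigma(z)+\sigma(-z)$ and average pooling with window and stride $m$. A block of kernel size one takes the positive part of the score minus its threshold, and sum pooling completes the branch.

Let $\mathcal H$ be the resulting class (2.1). It is a union of at most $|\mathcal D|^K$ classes of VC dimension at most $K+2$. Sauer's lemma gives $\operatorname{VCdim}(\mathcal H)\le CK\log(2|\mathcal D|)\le e^{Ck}$.

*Step 6: comparison with the Bayes risk.* Write $\mu=p\mu_1+(1-p)\mu_2$, where $\mu_1$ is carried by the remaining types and $\mu_2$ by the types settled in Steps 1–3. Take $\widetilde L$ from (S.5) for $\mu_1$, and put

$$c=\int c_\theta\,d\mu_2,\qquad S=\pi_1\{p\widetilde L+(1-p)c\}.$$

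By convexity, (S.3) holds for $\mu_2$ with the constant $c$. Together with (S.5), this gives $E_0(S-\pi_1L_\mu)_+\le C\epsilon$. Thus

$$\operatorname{err}^*=E_0\min(\pi_0,\pi_1L_\mu)\ge E_0\min(\pi_0,S)-C\epsilon.$$

Let $A=\{S\le\pi_0\}$. Using both parts of (S.3) and $P_0(U>0)\le C\epsilon$,

$$\begin{aligned}P_{\mu_2}(A,\,U=0)&=P_{\mu_2}(U=0)-P_{\mu_2}(A^c,\,U=0)\\&\le c-cP_0(A^c,\,U=0)+C\epsilon\le cP_0(A)+C\epsilon.\end{aligned}$$

Also $P_{\mu_1}(A)\le E_0(\widetilde L\,\mathbb I_A)+C\epsilon$. The classifier $h=\mathbb I\{S>\pi_0\text{ or }U>0\}$ therefore satisfies

$$\operatorname{err}(h)\le\pi_0P_0(A^c)+E_0(S\,\mathbb I_A)+C\epsilon=E_0\min(\pi_0,S)+C\epsilon\le\operatorname{err}^*+C\epsilon.$$

As $\alpha_U\to\infty$, the classifiers $\mathbb I\{S-\pi_0+\alpha_UU>0\}\in\mathcal H$ converge pointwise to $h$. Dominated convergence gives the bound on $\inf_{\mathcal H}\operatorname{err}$, and (F4) completes the proof. ∎

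### S.2.2 Proof of Theorem 2 (label complexity)

The upper bound follows by applying Theorem 1 with $\epsilon/C$ in place of $\epsilon$.

For the lower bound, first take the volatility type with $v=0$ and $\pi_1=1/2\pm4\epsilon$. The window is then independent of its label. Excess risk at most $\epsilon$ requires predicting the more likely label with probability at least $7/8$ under both signs. The two laws of the training labels must then be at total variation distance at least $3/4$. Pinsker's inequality gives $N^*\ge1/(C\epsilon^2)\ge1/\epsilon$.

Put $C_0=2^{14}$ and let $C_3$ be a large constant. It remains to show that $\log N^*\ge q/512$ whenever $q\ge C_3\log(1/\epsilon)$ is admissible for $(C_0\epsilon,T)$. We use balanced classes. Set

$$\delta=\max\Big\{\frac{C_0\epsilon}{\sqrt q},\sqrt{\frac q{\log T}}\Big\},\qquad u=\frac q{2\delta^2},\qquad\ell=\lceil Te^{-u}\rceil.$$

Since $H(\delta)\ge q>0$, we have $\delta<2$. Hence $q/8\le u\le(\log T)/2$ and $\sqrt T\le\ell\le2Te^{-u}\le T/2$. As $q$ is large and $T^{-\gamma}\log T$ is bounded,

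$$R\ell^{-\gamma}\le RT^{-\gamma/2}\le\tfrac18\sqrt{q/\log T}\le\delta/8.$$

Each $\psi$ is therefore within $\delta/4$ of $A_\ell\psi/\|A_\ell\psi\|$. Since $\Pi_\ell$ is an isometry on step functions with $\ell$ equal cells, there are at least $e^q$ templates of length $\ell$ at pairwise distance at least $\delta/2$. Put

$$M=\lfloor e^{q/64}\rfloor,\qquad K=\lfloor e^{q/256}\rfloor,\qquad a^2=2u+q/64.$$

Let $\nu$ be uniform on the drift types of amplitude $a$ given by $M$ of these templates.

*The full mixture has large Bayes risk.* We have $a^2(\delta/2)^2\ge q/4\ge16\log M$, so Lemma S.5 applies. Take $t=\epsilon^2e^u$. For large $C_3$,

$$2\log(tM/2)\ge2u+q/32-4\log(2/\epsilon)\ge a^2+q/128.$$

Since $a^2+q/128\le4u$,

$$\sqrt{2\log(tM/2)}-a\ge\frac q{512\sqrt u}\ge\frac{\delta\sqrt q}{512}\ge32\epsilon.$$

Also $1/M\le\epsilon$ and $2\sqrt{t\ell/T}\le3\epsilon$. Hence $2B(\nu)\ge\Phi(32\epsilon)-4\epsilon\ge1/2+6\epsilon$.

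*Every mixture of $K$ of these types has smaller Bayes risk.* Apply Lemma S.2(b) with $\delta'=\{\epsilon/(32a)\}^{1/2}$ and $\eta=\eta(\delta')$. Since $a\le2\sqrt u\le q/\epsilon$, we have $\log(1/\eta)\le C\log(q/\epsilon)$. Scan the $K$ templates over the positions that are multiples of $\lceil\eta\ell\rceil$, with threshold $a$. There are at most $2e^u/\eta$ such positions. For large $C_3$, the false alarm probability is at most

$$2K\eta^{-1}e^{u-a^2/2}\le2\eta^{-1}e^{-q/256}\le\epsilon.$$

Every placement of one of these templates has inner product at least $1-\epsilon/a$ with a scanned one. The miss probability is thus at most $\Phi(\epsilon)\le1/2+\epsilon$. Hence $2B(\nu_K)\le1/2+2\epsilon$ for every realisation of $\nu_K$.

By Lemma S.4, every procedure has expected excess risk at least $2\epsilon-N/K$ for some realisation of $\nu_K$. Therefore $N^*\ge\epsilon K\ge e^{q/512}$. ∎

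### S.2.3 Proofs of Corollaries 1 and 2 (dependence on the window length)

If $q$ is admissible, then $\delta=\epsilon/\sqrt q$ satisfies $\delta^2H(\delta)\ge\epsilon^2$. Under (3.2), this bounds $q$ independently of $T$, and Theorem 2 bounds $N^*$.

If (3.2) fails, there are $\epsilon_1>0$ and $\delta_n\to0$ with $\delta_n^2H(\delta_n)\ge\epsilon_1^2$. Put $q_n=\epsilon_1^2/\delta_n^2$ and $T_n=\lceil\exp(q_n^2/\epsilon_1^2)\rceil$. Then $q_n$ is admissible for $(\epsilon_1,T_n)$, and $q_n\ge\epsilon_1\sqrt{(\log T_n)/2}$ for large $n$. Theorem 2 completes the proof of Corollary 1.

In Corollary 2(a), admissibility implies $q\le C\log(2+\sqrt q/\epsilon)$, so $\kappa(\epsilon,T)\le C\log(1/\epsilon)$.

In Corollary 2(b), admissibility implies

$$q\le C(\sqrt q/\epsilon)^{1/s}\qquad\text{and}\qquad q\le C\{(\log T)/q\}^{1/(2s)}.$$

Conversely, for small $\epsilon$, any $q\ge1$ that satisfies both inequalities with a sufficiently small constant is admissible. The second inequality reads $q\lesssim(\log T)^{1/(2s+1)}$. For $s>1/2$, the first reads $q\lesssim\epsilon^{-2/(2s-1)}$. For $s\le1/2$ and small $\epsilon$, it holds for all $q\ge1$. Values $q<1$ are absorbed by the term $\log(1/\epsilon)$. Theorem 2 gives the result. ∎

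### S.2.4 Proof of Theorem 3 (CNN without training)

We first show that every additive type of duration $\ell\le T/\omega$ satisfies

$$\tfrac12E_0(L_\theta\wedge x)\le B(\theta)+\varrho(x,\omega),\qquad x\ge1. \tag{S.6}$$

The function $f_\theta(z)=\mathbb E\exp(\langle V,z\rangle-\|V\|^2/2)$ is finite and log-convex. Let $n=\lfloor(T-\ell+1)/\ell\rfloor\ge\omega-2$. For $i=1,\dots,n$, let $F_i$ be the average of $f_\theta(Z_{\tau+1},\dots,Z_{\tau+\ell})$ over $(i-1)\ell\le\tau<i\ell$.

The $F_i$ are log-convex. Under $P_0$ they are identically distributed with mean one, and $F_i$ and $F_{i'}$ are independent when $|i-i'|\ge2$. Moreover $L_\theta\ge\sum_iF_i/(n+1)$. Lemma S.1 with $m=3$ and $t=n/\log n$ gives

$$E_0(L_\theta\wedge1)\ge E_0(F_1\wedge t)-\sqrt{3/\log n}-1/n.$$

The function $y\mapsto(y-x)_+$ is superadditive on $[0,\infty)$. Hence $E_0(L_\theta-x)_+\ge\frac n{n+1}E_0\{F_1-(n+1)x\}_+$. Since $L_\theta$ and $F_1$ have mean one, this gives

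$$E_0(L_\theta\wedge x)\le E_0\{F_1\wedge(n+1)x\}+1/n.$$

By (F3),

$$E_0\{F_1\wedge(n+1)x\}-E_0(F_1\wedge t)=\int_t^{(n+1)x}P_0(F_1>y)\,dy\le\frac{\log x+\log(2\log n)}{\sqrt{4\pi\log t}}.$$

Inequality (S.6) is trivial if $\log x>\sqrt{4\pi\log\omega}$. Otherwise it follows from the last three displays, because $n\ge\omega-2$ and $\log t\ge\log\omega-C\log\log\omega$.

Now let the types be $\theta_1,\dots,\theta_M$. Choose $x\in[M\sqrt{\log\omega},2M\sqrt{\log\omega}]$ that is not an atom of $\sum_iL_{\theta_i}$ under $P_0$, and put $h=\mathbb I\{\sum_iL_{\theta_i}>x\}$. Then

$$P_0(h=1)\le1/\sqrt{\log\omega},\qquad P_{\theta_i}(h=0)\le E_0(L_{\theta_i}\wedge x).$$

By (S.6), every mixture $\mu$ of these types satisfies

$$\operatorname{err}(h)\le\int B(\theta)\,d\mu+\varrho(M,\omega). \tag{S.7}$$

By concavity, the integral is at most $B(\mu)$. Finally, replace each $L_{\theta_i}$ by a CNN feature that converges to it in $L^1(P_0)$, as in Steps 4 and 5 of Section S.2.1. The $M+1$ error probabilities converge, so (S.7) holds for a CNN after enlarging $C$. ∎

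### S.2.5 Proof of Theorem 4 (value of a labelled sample)

(a) Define

$$\Gamma=\sup_\nu\Big\{B(\nu)-\int B(\theta)\,d\nu\Big\},$$

where $\nu$ ranges over finitely supported distributions on $\Theta$. Randomised classifiers form a convex weak\* compact subset of $L^\infty(P_0)$. The error under $\nu$, minus $\int B(\theta)\,d\nu$, is affine in $\nu$, and it is affine and weak\* continuous in the classifier. By the minimax theorem (Fan, 1953), one randomised classifier has error at most

$$\int B(\theta)\,d\nu+\Gamma\le B(\nu)+\Gamma$$

for all $\nu$. Hence $\Delta_0\le\Gamma$.

For the other direction, fix $\nu$ and put $K=\lceil(N+1)\sqrt{\log\omega}\rceil$. Applying (S.7) to the $K$ sampled types gives

$$\mathbb EB(\nu_K)\le\int B(\theta)\,d\nu+\varrho(K,\omega).$$

Lemma S.4 then gives

$$\Delta_N\ge B(\nu)-\int B(\theta)\,d\nu-N/K-\varrho(K,\omega).$$

Take the supremum over $\nu$. After enlarging $C$, we obtain $\Delta_N\ge\Gamma-\varrho(N+1,\omega)$, which proves (a).

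(b) Put $\ell=\lceil\log T\rceil$, $M=\lfloor N/\log T\rfloor$ and $a=\sqrt{2\log T}$. Two independent uniform vectors in $\{\pm\ell^{-1/2}\}^\ell$ are at distance less than one with probability at most $e^{-\ell/8}$. Since $M^2e^{-\ell/8}\to0$, there are $M$ unit vectors $w^i$ at pairwise distance at least one. Let the catalogue consist of the types $\theta_i$ with law $N(aw^i,I_\ell)$, and let $\nu$ be uniform on it.

Scanning $w^i$ over all positions with threshold $a$ shows that

$$2B(\theta_i)\le\tfrac12+T\Phi(-a)\le\tfrac12+(\log T)^{-1/2}.$$

In Lemma S.5, take $t=T/(\ell\log T)$. The argument of $\Phi$ is then $\{1+o(1)\}\log N/\sqrt{2\log T}$, which tends to zero. Therefore

$$2B(\nu)\ge\frac12+\{1-o(1)\}\frac{\log N}{\sqrt{4\pi\log T}}.$$

Any classifier chosen without labels has error at least $B(\nu)$ under one of the $\theta_i$. Thus

$$\Delta_0\ge B(\nu)-\max_iB(\theta_i)\ge\{1-o(1)\}\frac{\log N}{4\sqrt{\pi\log T}}.$$

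For every mixture, the Bayes classifier $\mathbb I\{L_\mu>1\}$ is a halfspace in $(L_{\theta_1},\dots,L_{\theta_M})$. By (F4), $\Delta_N\le C\sqrt{(M+1)/N}=O\{(\log T)^{-1/2}\}$. This gives the lower bound on $\Delta_0-\Delta_N$, and (a) with $\omega=T/\ell$ gives the upper bound. ∎

### S.2.6 Proof of Remark 1 (arbitrary positions)

Fix $b\in(0,1)$ and take $\ell=1$ and $Q=N(a,1)$ with $a^2=(1+b)\log T$. For a uniform position, (S.1) and Lemma S.1 with $t=T^{(3+b)/4}$ show that the balanced Bayes risk tends to $1/2$.

If the position is confined to $K=\lfloor T^b\rfloor$ known values, a scan with threshold midway between $\sqrt{2b\log T}$ and $a$ has error tending to zero. The proof of Lemma S.4 applies with positions in place of types. The worst excess risk of any procedure is therefore at least $1/2-N/K-o(1)$. This exceeds $1/4$ when $N<T^b/8$ and $T$ is large. ∎
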